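# Exact Independence Tests for Synchronous Stochastic Linear Systems Exist If and Only If One System Has No Unknown Pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the independence of two stochastic linear systems with unknown parameters can be tested with a type I error probability exactly equal to a prescribed $\alpha$ for every noise distribution. If both systems have an unknown pole, then at every sample size each exact test, and each unbiased test, ignores the data almost everywhere. This holds even if the parameters are known to any positive tolerance and the noises are arbitrarily close to Gaussian. If one system has no unknown pole, then there is an exact test that is strongly consistent against every dependence, without moment, stability or excitation conditions. The negative result follows from a structural theorem: the output of a linear system with an unknown pole and an unknown i.i.d. noise law is boundedly complete. This theorem also rules out ancillary statistics, informative exact prediction sets, and informative exact confidence regions that treat the first autoregressive coefficient as a nuisance.

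**Index Terms:** independence tests, stochastic linear systems, exact inference, bounded completeness

## I. Introduction

Exactness is a central aim of finite sample system identification. Sign-Perturbed Sums (SPS) [2] and its permutation-based relatives [3], [4] cover the true parameter vector with precisely the chosen probability, although the noise distribution is unknown. Tamás, Bálint and Csáji [1] brought this approach to testing whether two linear systems are independent. Their permutation test is exact when the parameters are known. For unknown parameters they maximize a rank over confidence regions, and exactness is replaced by an upper bound on the type I error. We ask whether this loss can be avoided. The answer depends only on the poles: it can be avoided if the poles of one system are known, and otherwise it cannot be avoided by any method.

Maximization over nuisance parameters is a general route to conservative tests [5], [6]. For dynamic regressions, finite sample tests are available when the noise law is known up to scale [7]. For regressions with a fixed design, Lei and Bickel [8] obtain exact distribution-free tests from linear statistics that cancel the nuisance regressors. Our positive result builds on that idea. For stationary series, time shifts give conservative independence tests [9], and Yao and Zhou [10] recently identified a spectral boundary for their consistency. These results do not cover systems with arbitrary inputs. Known impossibility theorems, such as those of [10], [11], concern models so large that no valid test is consistent. Here valid and consistent tests exist [1], so the obstruction must be of another kind. It is completeness, the classical tool for describing exact tests [12, Ch. 4]. For an i.i.d. sample the order statistic is complete [13], [14], and the ranks remain available for exact inference. We prove that one unknown pole makes the *whole trajectory* boundedly complete. To our knowledge this is new even for AR(1) systems.

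## II. Problem Setting

Consider two scalar systems with the general model structure of [15]:

$$
A\,Y_t=\frac{B}{F}\,U_t+\frac{C}{D}\,E_t,\qquad 
\tilde A\,Z_t=\frac{\tilde B}{\tilde F}\,V_t+\frac{\tilde C}{\tilde D}\,N_t. \tag{1}
$$

Here $A=1+a_1q^{-1}+\dots+a_{n_a}q^{-n_a}$, where $q^{-1}$ is the backshift operator. The polynomials $C,D,F$ are monic in the same sense, with orders $n_c,n_d,n_f$, and $B=b_0+\dots+b_{n_b-1}q^{-(n_b-1)}$. Any order may be zero, and $n_f=0$ if $n_b=0$. The vector $\theta$ collects the coefficients of the first system, and $\gamma$ those of the second. We assume:

- **A1** The orders are known, and $\theta,\gamma$ range over nonempty open sets $\Theta,\Gamma$.
- **A2** All signals vanish for $t\le0$.
- **A3** The systems are synchronous: the pairs $(E_t,N_t)$, $t\ge1$, are i.i.d. copies of $(E,N)$.
- **A4** The inputs are known and deterministic. If $n_f\ge1$, then $(U_1,U_2)\ne(0,0)$, and likewise for the second system.

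The sets $\Theta,\Gamma$ may be arbitrarily small, and may contain only stable and invertible models. We say that the first system *has an unknown pole* if $n_a+n_d+n_f\ge1$, and similarly for the second. ARX, ARMAX, output error and Box–Jenkins models have unknown poles. Finite impulse response models with moving average noise do not. Known denominators can be multiplied out, which reduces a system with known poles to the latter form.

We observe $Y=(Y_1,\dots,Y_n)$ and $Z=(Z_1,\dots,Z_n)$, and test

$$H_0:\ E\text{ and }N\text{ are independent}.$$

A *test* is a Borel function $\phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ giving the conditional probability of rejection, so every randomized algorithm is included. Fix $\alpha\in(0,1)$. A test is *exact* (or similar) if $\mathbb E\phi=\alpha$ under every null law. It is *unbiased* if $\mathbb E\phi\le\alpha$ under every null law and $\mathbb E\phi\ge\alpha$ under every alternative.

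The negative results need only a small class of noises. Fix any $\varepsilon\in(0,1]$, let $f_0$ be the standard normal density, and put

$$\mathcal F=\{(1-\varepsilon)f_0+\varepsilon f:\ f\text{ is a finite normal mixture with mean }0\}.$$

Let $\mathcal F_s$ consist of the even members of $\mathcal F$. We call a family of densities on $\mathbb R^n$ *boundedly complete* if every bounded Borel function with mean zero under all of them vanishes Lebesgue almost everywhere (a.e.).

We write $[n]=\{1,\dots,n\}$ and identify causal filters with $n\times n$ lower triangular Toeplitz matrices. Permutations act by $(\pi e)_j=e_{\pi(j)}$. The last unit vector is $\delta_n$, and $\partial_n=\partial/\partial y_n$.

## III. Completeness of Systems with an Unknown Pole

### A. Reduction to Permutations

The residual map of the first system is $e_\theta(y)=\frac DC\big(Ay-\frac BFU\big)$. It has the form

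$$e_\theta(y)=M(\theta)y-\mu(\theta), \tag{2}$$

where $M(\theta)$ is unit lower triangular and $M,\mu$ are polynomial in $\theta\in\mathbb R^d$. For any map of this form, let $P_{\theta,f}$ be the law with density $\prod_tf(e_\theta(y)_t)$.

**Lemma 1.** *Let $h$ be bounded, and suppose that $\int h\,dP_{\theta,f}=0$ for all $f\in\mathcal F$ and all $\theta$ in a nonempty open set. Then the same holds for all densities $f$ and all $\theta\in\mathbb R^d$. Moreover, for every $\theta\in\mathbb R^d$,*

$$\sum_{\pi\in\mathcal G}h\big(e_\theta^{-1}(\pi e_\theta(y))\big)=0\quad\text{for a.e. }y, \tag{3}$$

*where $\mathcal G$ is the group of permutations. The lemma also holds with $\mathcal F_s$, even densities and the group of signed permutations.*

*Proof.* For $f\in\mathcal F$, the integral is a finite linear combination of terms $\int h\exp(-Q_\theta)\,dy$. Here $Q_\theta$ is quadratic in $y$ and polynomial in $\theta$, and its quadratic part is positive definite for real $\theta$. The real part of this form stays uniformly positive definite in a complex neighborhood of each real $\theta$. Hence the integral is real analytic on $\mathbb R^d$, and it vanishes identically.

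Fix $\theta$, and put $k=h\circ e_\theta^{-1}$ and $\Phi(f)=\int k(e)\prod_tf(e_t)\,de$. This functional is continuous on $L^1$. Finite normal mixtures are $L^1$-dense among densities. So are those with mean zero, because a remote component of small weight can correct the mean. Thus, for every density $f$, the polynomial $s\mapsto\Phi((1-s)f_0+sf)$ vanishes on $[0,\varepsilon]$, and so $\Phi(f)=0$.

We finish by the classical polarization argument [13]. For densities $f_1,\dots,f_n$, the polynomial $\Phi(\sum_ts_tf_t)$ vanishes for $s_t\ge0$ by homogeneity. Its coefficient of $s_1\cdots s_n$ gives

$$\int\sum_\pi k(\pi e)\prod_tf_t(e_t)\,de=0.$$

The $f_t$ are arbitrary, so (3) follows. In the symmetric case the $f_t$ are arbitrary even densities. Then $\sum_\pi k(\pi e)$ vanishes a.e. after a further summation over sign changes. ∎

### B. A Pole in the Noise Channel

Let $x(y)=Ry+r$, where $r\in\mathbb R^n$ and $R$ is strictly lower triangular with $R_{t,t-1}=1$. Consider

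$$e_a(y)=y-a\,x(y),\qquad g_{a,\pi}=e_a^{-1}\circ\pi\circ e_a. \tag{4}$$

An AR(1) system has $x_t(y)=y_{t-1}$. The affine map $g_{a,\pi}$ rebuilds the trajectory from permuted residuals, and it preserves volume.

Lemma 1 allows us to let $a\to\infty$ in (3). We show that, on average, every term with $\pi\ne\mathrm{id}$ then loses its dependence on $y_n$. The remaining term is $h(y)$, which therefore cannot depend on $y_n$ either. The principle that averages along polynomial curves gain an invariance comes from homogeneous dynamics [16], but we need no result from that theory.

Define the velocity field $v(a,y)=(\nabla_y g_{a,\pi})^{-1}\partial_ag_{a,\pi}(y)$, where $\nabla_y g_{a,\pi}$ is the Jacobian matrix.

**Lemma 2.** *Let $\pi\neq\mathrm{id}$ be a permutation, let $k$ be the first index it moves, and put $\Lambda=x_k-x_{\pi(k)}$. There are integers $c,d\ge1$ such that $v(a,y)-c\,a^d\Lambda(y)\,\delta_n$ is a polynomial in $a$ of degree less than $d$, with coefficients affine in $y$.*

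*Proof.* Write $p\approx c\Lambda a^d$ if the difference has degree less than $d$ in $a$. The vector $\hat y=g_{a,\pi}(y)$ solves

$$\hat y_j=a\,x_j(\hat y)+y_{\pi(j)}-a\,x_{\pi(j)}(y). \tag{5}$$

Differentiating in $a$ gives $(I-aR)\,\partial_a\hat y=x(\hat y)-\pi x(y)$. Since $\nabla_y g_{a,\pi}=(I-aR)^{-1}\pi(I-aR)$, we obtain

$$v=w+aRv,\qquad\text{where } w_{\pi(j)}=x_j(\hat y)-x_{\pi(j)}(y). \tag{6}$$

By (5), $\hat y_j=y_j$ for $j<k$, and $\hat y_k=a\Lambda+y_{\pi(k)}$. For $j>k$, the quantity $x_j(\hat y)$ is $\hat y_{j-1}$ plus an affine function of the earlier coordinates. Induction therefore gives $x_j(\hat y)\approx\Lambda a^{j-k}$ and $\hat y_j\approx\Lambda a^{j-k+1}$ for $j>k$. Consequently,

$$w_t=0\quad(t<k),\qquad w_t\approx\Lambda\,a^{\pi^{-1}(t)-k}\quad(t\ge k).$$

All these leading coefficients equal $\Lambda$, so they cannot cancel in (6). Precisely, $v_t=0$ for $t<k$, and

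$$v_t=w_t+av_{t-1}+a\sum_{i\le t-2}R_{ti}v_i.$$

By induction, $v_t\approx c_t\Lambda a^{d_t}$ for $t\ge k$, where the $c_t$ are positive integers and

$$d_k=\pi^{-1}(k)-k\ge1,\qquad d_t=\max\{d_{t-1}+1,\ \pi^{-1}(t)-k\}.$$

The degrees increase strictly, so only $v_n$ attains the highest one. ∎

Let $\Omega$ be the set of $y$ for which $x_1(y),\dots,x_n(y)$ are distinct. For $i<j$, the coefficient of $y_{j-1}$ in $x_i-x_j$ is $-1$, and $y_n$ does not occur. Hence $\Omega=\Omega'\times\mathbb R$, where $\Omega'$ is open and has full measure.

**Lemma 3.** *For bounded $h$, a permutation $\pi\ne\mathrm{id}$ and $\chi\in C_c^\infty(\Omega)$,*

$$\lim_{\tau\to\infty}\int_\tau^{\tau+1}\!\!\int h(g_{a,\pi}(y))\,\partial_n\chi(y)\,dy\,da=0.$$

*Proof.* Put $\psi=\chi/(c\Lambda)\in C_c^\infty(\Omega)$, so that $c\Lambda\,\partial_n\psi=\partial_n\chi$. The function

$$G(a)=\int h(g_{a,\pi}(y))\psi(y)\,dy=\int h(z)\,\psi(g_{a,\pi}^{-1}(z))\,dz$$

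is bounded by $\|h\|_\infty\|\psi\|_1$, and the second expression shows that it is smooth. As $\partial_ag_{a,\pi}^{-1}(z)=-v(a,g_{a,\pi}^{-1}(z))$,

$$G'(a)=-\int h(g_{a,\pi}(y))\,v(a,y)\cdot\nabla\psi(y)\,dy.$$

By Lemma 2, the inner integral in the statement equals $-a^{-d}G'(a)+O(1/a)$. Since $G$ is bounded and $d\ge1$, integration by parts gives $\int_\tau^{\tau+1}a^{-d}G'(a)\,da=O(1/\tau)$. ∎

**Lemma 4.** *For the residual map (4), the family $\{P_{a,f}\}$ is boundedly complete when $f$ ranges over $\mathcal F$ and $a$ over any nonempty open interval.*

*Proof.* Let $h$ be bounded with mean zero under this family. We use induction on $n$. For $n=1$, identity (3) says that $h=0$ a.e. For $n\ge2$, it says that

$$h=-\sum_{\pi\ne\mathrm{id}}h\circ g_{a,\pi}\quad\text{a.e., for every }a\in\mathbb R.$$

By Lemma 3, $\int h\,\partial_n\chi=0$ for all $\chi\in C_c^\infty(\Omega'\times\mathbb R)$. Hence $h(y)=h_1(y_1,\dots,y_{n-1})$ a.e. for a bounded $h_1$. The first $n-1$ coordinates follow a model of the same form, under which $h_1$ has mean zero. So $h_1=0$ a.e. ∎

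### C. A Pole in the Input Channel

A pole of $B/F$ changes only the deterministic part of the output, and a different argument is needed. The *spectrum* of a bounded function is the support of its distributional Fourier transform. We use the following fact.

> (F) If a bounded continuous function $k$ has compact spectrum $K$, then $b\mapsto k(y+bu)$ has spectrum in $\{\eta\cdot u:\eta\in K\}$.

Indeed, let $\kappa$ be a Schwartz function on $\mathbb R$ whose transform vanishes near this set. Then $\int\kappa(b)k(\cdot-bu)\,db$ has transform $\hat\kappa(\eta\cdot u)\hat k(\eta)=0$, which proves (F).

**Lemma 5.** *Let $\mathcal G$ be a finite group of orthogonal matrices. Let $\mu:\mathbb R\to\mathbb R^n$ be a polynomial curve such that $(\pi\xi-\xi)\cdot\mu(p)$ is a nonzero polynomial whenever $\pi\in\mathcal G$ and $\pi\xi\ne\xi$. Suppose that $h$ is bounded and, for all $b,p\in\mathbb R$,*

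$$\sum_{\pi\in\mathcal G}h(b\mu(p)+\pi e)=0\quad\text{for a.e. }e. \tag{7}$$

*Then $h=0$ a.e.*

*Proof.* Suppose that the spectrum $\Sigma$ of $h$ is nonempty. Choose $\xi\in\Sigma$ whose stabilizer $\mathcal G_\xi$ has the fewest elements, and let $W$ be the subspace fixed by $\mathcal G_\xi$. Points near $\xi$ have stabilizers contained in $\mathcal G_\xi$. By minimality, all points of $\Sigma$ near $\xi$ lie in $W$.

Choose $u=\mu(p)$ with $(\pi\xi-\xi)\cdot u\ne0$ for all $\pi\notin\mathcal G_\xi$. Take $\delta>0$ so small that

$$\Sigma\cap\{\eta:|\eta-\xi|\le\delta\}\subseteq W,\qquad |(\pi\xi-\xi)\cdot u|>2\delta|u|\quad(\pi\notin\mathcal G_\xi). \tag{8}$$

Let $\rho$ be smooth, radial, supported in $\{|\eta|\le\delta\}$ and equal to $1$ near $0$. Define $h_\pi$ by $\hat h_\pi(\eta)=\rho(\eta-\pi\xi)\hat h(\eta)$. It is the convolution of $h$ with a Schwartz function, so it is bounded and continuous. Applying the Fourier multiplier $\rho(\cdot-\xi)$ to (7) in the variable $e$ gives

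$$\sum_{\pi\in\mathcal G}h_\pi(bu+\pi e)=0\quad\text{for all }b,e.$$

The spectrum of $h_{\rm id}$ lies in $W$. By (F), its restriction to any line orthogonal to $W$ has spectrum in $\{0\}$. Such a restriction is a bounded polynomial, hence constant. For $\pi\in\mathcal G_\xi$ we have $h_\pi=h_{\rm id}$ and $\pi e-e\perp W$. Therefore

$$|\mathcal G_\xi|\,h_{\rm id}(bu+e)=-\sum_{\pi\notin\mathcal G_\xi}h_\pi(bu+\pi e).$$

By (F) and (8), the two sides have disjoint spectra as functions of $b$, so both vanish. Thus $h_{\rm id}=0$, which contradicts $\xi\in\Sigma$. ∎

### D. Bounded Completeness

**Theorem 1.** *Assume A1–A4, and let the first system have an unknown pole. For every $n$, the laws of $Y$ with $\theta\in\Theta$ and noise density in $\mathcal F$ form a boundedly complete family. If $n_a\ge1$, it suffices to let $a_1$ vary over an open interval while all other coefficients are fixed.*

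*Proof.* Suppose that $n_a\ge1$. Write $A=A_0-aq^{-1}$ with $a=-a_1$, and make the affine change of variables $y'=\frac DC\big(A_0y-\frac BFU\big)$, which does not involve $a$. The residual becomes $y'-a(Ry'+r)$ with $R=q^{-1}/A_0$ and a fixed $r$. Lemma 4 applies.

If $n_d\ge1$, write $D=D_0-aq^{-1}$ and $y'=\frac{D_0}C\big(Ay-\frac BFU\big)$. Lemma 4 applies with $R=q^{-1}/D_0$ and $r=0$.

Finally, let $n_f\ge1$, and let $h$ be bounded with mean zero. By Lemma 1 we may take $A=C=D=1$, $B=b$ and $F=1-pq^{-1}$ in (3). This gives (7) with $\mu_t(p)=\sum_{s\le t}p^{t-s}U_s$. If $U_1\ne0$, the polynomials $\mu_1,\dots,\mu_n$ have degrees $0,\dots,n-1$, so Lemma 5 applies. If $U_1=0\ne U_2$, then $\mu_1=0$ and $\mu_2,\dots,\mu_n$ are linearly independent. The coordinates of $\pi\xi-\xi$ sum to zero, so $(\pi\xi-\xi)\cdot\mu\equiv0$ again forces $\pi\xi=\xi$, and Lemma 5 applies. ∎

### E. Symmetric Noises

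One might hope that symmetry, the assumption behind SPS, changes the picture. For the usual input–output models it does not.

**Theorem 2.** *Assume A1–A4 and $n_b\ge1$. The laws of $Y$ with $\theta\in\Theta$ and noise density in $\mathcal F_s$ form a boundedly complete family in each of the following cases:*

1. *$n_f\ge1$ and $U_1\ne0$;*
2. *$n_a\ge1$ and $U_s+U_t\ne0$ for all $s,t\in[n]$.*

The last condition holds for all positive inputs and for Lebesgue almost all inputs.

*Proof.* In case 1, apply Lemmas 1 and 5 to the group of signed permutations, with the curve $\mu$ from the proof of Theorem 1.

In case 2, let $h$ be bounded with mean zero. Use (3) for the system $Y_t=aY_{t-1}+bU_t+E_t$. With $R=q^{-1}$ and $r=0$ in (4), it reads

$$\sum_\pi h\big(g_{a,\pi}(y+bz_\pi)\big)=0,\qquad z_\pi=(I-aR)^{-1}(\pi^{-1}U-U),$$

where $\pi$ runs over signed permutations. Multiply by $\partial_n\chi$ with $\chi\in C_c^\infty(\Omega)$, integrate in $y$, and average over $(a,b)\in[\tau,\tau+1]\times[0,\tau]$. We claim that every term with $\pi\ne\mathrm{id}$ tends to zero.

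If $\pi U=U$, then $z_\pi=0$, and the input condition forces $\pi$ to be an ordinary permutation. Lemma 3 proves the claim.

Otherwise, let the first nonzero coordinate of $\pi^{-1}U-U$ have index $k$ and value $c$. Then $z_\pi/(ca^{n-k})=\delta_n+O(1/a)$. Moreover,

$$\int h(g_{a,\pi}(y+bz_\pi))\,z_\pi\cdot\nabla\chi\,dy=-\frac{d}{db}\int h(g_{a,\pi}(y+bz_\pi))\,\chi\,dy,$$

and the integral being differentiated is bounded uniformly in $a,b$. Dividing by $ca^{n-k}$ and averaging in $b$ shows that the term is $O(1/\tau)$.

Thus $h$ is a.e. independent of $y_n$. Repeating the argument for $n-1,\dots,1$ shows that $h$ is a.e. constant, hence zero. ∎

## IV. Nonexistence of Exact Tests

**Theorem 3.** *Assume A1–A4, and let both systems have an unknown pole. Suppose that $\mathbb E\phi=\alpha$ for all $(\theta,\gamma)\in\Theta\times\Gamma$ and all independent $E,N$ with densities in $\mathcal F$. Then $\phi=\alpha$ a.e. In particular, its power is $\alpha$ whenever $(E,N)$ has a joint density. Every unbiased test also equals $\alpha$ a.e. If both systems satisfy the conditions of Theorem 2, then $\mathcal F$ may be replaced by $\mathcal F_s$.*

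*Proof.* Fix one of the admissible laws $\tilde P$ of $Z$. The bounded function $y\mapsto\int(\phi(y,z)-\alpha)\,\tilde P(dz)$ has mean zero under all admissible laws of $Y$. By Theorem 1 it vanishes a.e.

Hence, for each $\psi\in L^1(\mathbb R^n)$, the bounded function $z\mapsto\int(\phi(y,z)-\alpha)\psi(y)\,dy$ has mean zero under every $\tilde P$. It too vanishes a.e. So $\phi-\alpha$ integrates to zero over every bounded rectangle, and $\phi=\alpha$ a.e. For symmetric noises use Theorem 2 instead.

Now let $\phi$ be unbiased. For densities $f,\tilde f$ with medians $c,\tilde c$, consider the joint densities

$$f(e)\tilde f(\tilde e)\big(1+s\operatorname{sgn}(e-c)\operatorname{sgn}(\tilde e-\tilde c)\big),\qquad 0<s\le1.$$

They describe dependent noises and converge in $L^1$ to $f\otimes\tilde f$ as $s\to0$. Thus $\mathbb E\phi\ge\alpha$ under $f\otimes\tilde f$. Equality follows, and the first part applies. ∎

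Consequently, every valid test that uses the data, including that of [1], rejects with probability below $\alpha$ for some dependent pair of systems. Theorem 1 also limits exact inference for a single system.

**Corollary 1.** *Under the assumptions of Theorem 1, the following hold, with exactness required for all $\theta\in\Theta$ and $f\in\mathcal F$.*

1. *A real statistic of $Y$ whose law does not depend on $(\theta,f)$ is a.e. constant.*
2. *A possibly randomized prediction set for $Y_{n+1}$ with coverage exactly $1-\alpha$ has infinite expected Lebesgue measure.*
3. *Let $n_a\ge1$, and let $\vartheta$ be any function of the coefficients other than $a_1$. A possibly randomized confidence region for $\vartheta$ with coverage exactly $1-\alpha$ contains each possible value of $\vartheta$ with conditional probability $1-\alpha$, given a.e. dataset.*

*Proof.* For 1, apply Theorem 1 to the centered indicators of events determined by the statistic. For 2, apply it at sample size $n+1$ to the conditional inclusion probability minus $1-\alpha$. Almost every point is then included with probability $1-\alpha$, and Fubini's theorem concludes. For 3, fix the other coefficients and apply the last sentence of Theorem 1 to the inclusion probability of the resulting value of $\vartheta$, minus $1-\alpha$. ∎

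Thus an ARX model has exact confidence regions for its full parameter vector [3], but no informative ones for its input gain alone.

## V. An Exact Test When One System Has No Unknown Pole

Assume now that $Y_t=BU_t+CE_t$. The second system is arbitrary, and the test will not use its orders.

### A. Resampling

We superpose pieces of the record so that the input cancels. To retain arbitrary dependence, one piece must have weight one and the others small weights. The next lemma provides such weights, using the familiar device of maximal-volume bases.

**Lemma 6.** *For any finite family $(u_i)$ in $\mathbb R^d$ and any integer $\nu\ge1$, there is a set $K$ of at most $\nu d$ indices such that every $u_i$ with $i\notin K$ can be written as $\sum_{k\in K}\lambda_ku_k$ with all $|\lambda_k|\le1/\nu$.*

*Proof.* Choose from the family a basis of its span with maximal volume. By Cramer's rule, every other member has coefficients of modulus at most one in this basis. Remove the basis and repeat, $\nu$ times in all. Let $K$ be the set of removed indices, and average the $\nu$ representations of each remaining vector. ∎

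Choose integers $\ell=\ell_n\ge\max\{1,n_b,n_c\}$ with $\ell\to\infty$ and $\ell^2=o(\log n)$. Put

$$L=8\ell^2+1,\qquad J=\lfloor n/(8\ell L)\rfloor.$$

Cut the record into *cells* of length $2\ell$, and group them into $J$ *blocks* of $4L$ cells. Index the cells of each block by $(i,k)\in[L]\times[4]$.

In block $j$, let $u_{ji}\in\mathbb R^{8\ell}$ stack the inputs $U_t$ of the cells $(i,1),\dots,(i,4)$. Lemma 6 with $\nu=\ell$ gives an index $i_j$ and deterministic weights satisfying

$$\sum_i\lambda_{ji}u_{ji}=0,\qquad\lambda_{ji_j}=1,\qquad|\lambda_{ji}|\le1/\ell\quad(i\ne i_j). \tag{9}$$

Let $y_{jik}\in\mathbb R^\ell$ be the last $\ell$ outputs $Y_t$ of cell $(i,k)$ in block $j$, and put $W_{jk}=\sum_i\lambda_{ji}y_{jik}$. Let $\zeta_{jk}\in\mathbb R^{4\ell}$ list $Z_t$ and $V_t$ over the cell $(i_j,k)$. For $\xi\in\mathbb R^\ell$ and a closed half-space $\mathcal H\subset\mathbb R^{4\ell}$, define

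$$
\begin{aligned}
\Delta_j&=\big(e^{\mathrm i\xi\cdot W_{j1}}-e^{\mathrm i\xi\cdot W_{j2}}\big)\,\mathbb I(\zeta_{j1}\in\mathcal H),\\
\Delta_j'&=\big(e^{\mathrm i\xi\cdot W_{j3}}-e^{\mathrm i\xi\cdot W_{j4}}\big)\,\mathbb I(\zeta_{j3}\in\mathcal H).
\end{aligned}
$$

With the grid $\Xi=(2^{-\ell}\mathbb Z\cap[-\ell,\ell])^\ell$, set

$$T(s)=\max_{\xi\in\Xi}\ \max_{\mathcal H}\ \sum_{j=1}^Js_j\operatorname{Re}\big(\Delta_j\overline{\Delta_j'}\big),\qquad s\in\{-1,1\}^J. \tag{10}$$

If $J=0$, we put $T=0$.

---

**Algorithm 1: Exact Independence Test**

*Inputs:* observations $U,Y,V,Z$, level $\alpha$, an integer $m\ge1/\alpha$.

1. Compute the weights (9) and the vectors $W_{jk}$, $\zeta_{jk}$.
2. Let $s^{(0)}=(1,\dots,1)$, and draw $s^{(1)},\dots,s^{(m-1)}$ independently and uniformly from $\{-1,1\}^J$.
3. Let $\mathcal R$ be the rank of $T(s^{(0)})$ among $T(s^{(0)}),\dots,T(s^{(m-1)})$ in decreasing order, with ties broken uniformly at random.
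4. Draw $\upsilon$ uniformly from $(0,1)$, and reject $H_0$ if $\mathcal R-\upsilon\le\alpha m$.

---

### B. Exact Level

**Theorem 4.** *Assume A1–A4, and let the first system have no unknown pole. Under every null law and for every $n$, Algorithm 1 rejects with probability $\alpha$.*

*Proof.* Since $\ell\ge\max\{n_b,n_c\}$, the vector $y_{jik}$ is a linear function of the inputs and noises in its own cell, and this function is the same for all cells. By (9), the inputs cancel in $W_{jk}$. Hence the $W_{jk}$ are mutually independent, and $W_{j1},\dots,W_{j4}$ have a common law. Under $H_0$ they are also independent of $Z$.

Let $s^*$ be a further independent uniform sign vector, and swap $W_{j1}$ with $W_{j2}$ whenever $s_j^*=-1$. This preserves the joint law and replaces each $T(s^{(i)})$ by $T(s^*s^{(i)})$, where the product is coordinatewise. The vectors $s^*s^{(0)},\dots,s^*s^{(m-1)}$ are i.i.d. and independent of the data, so the $m$ statistics are exchangeable. Therefore $\mathcal R$ is uniform on $[m]$, and $\mathcal R-\upsilon$ is uniform on $(0,m)$. ∎

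### C. Strong Consistency

We first show that finite filters cannot hide dependence, even when the noises have no moments and their characteristic functions have zeros.

**Lemma 7.** *Let $(E_t,N_t)_{t\in\mathbb Z}$ be i.i.d. with dependent components. Let $X_t=C_1E_t$ and $\tilde X_t=C_2N_t$, where $C_1,C_2$ are monic polynomials in $q^{-1}$. There are finite linear combinations $S$ of the $X_t$ and $\tilde S$ of the $\tilde X_t$, and a number $c$, such that*

$$\kappa:=\mathbb E\big[e^{\mathrm iS}\,\mathbb I(\tilde S\le c)\big]-\mathbb E\big[e^{\mathrm iS}\big]\,\mathbb P(\tilde S\le c)\ne0.$$

*The coefficients of $S$ can be chosen to be dyadic rationals.*

*Proof.* Let $\Psi$ be the characteristic function of $(E,N)$. Choose $\omega,\tilde\omega$ with $\Psi(\omega,\tilde\omega)\ne\Psi(\omega,0)\Psi(0,\tilde\omega)$. Choose $\nu$ so that $\Psi(\lambda\omega,0)$ and $\Psi(0,\lambda\tilde\omega)$ are nonzero for $|\lambda|\le1/\nu$. Let $d\ge1$ bound the degrees of $C_1,C_2$, and put $M=2\nu d+1$.

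The linear combinations of $X_{d+1},\dots,X_M$ are the sums $\sum_{t\in[M]}c_tE_t$ with $(c_t)$ in a subspace of codimension $d$. This subspace is described by an equation $\sum_tc_tu_t=0$ for some $u_t\in\mathbb R^d$. Define $\tilde u_t$ likewise for $\tilde X$.

Apply Lemma 6 to $(u_t)$ to obtain $K$, and then to $(\tilde u_t)_{t\notin K}$ to obtain $\tilde K$. These sets are disjoint, and some $t_0\in[M]$ lies in neither. We obtain admissible combinations

$$S=\omega\Big(E_{t_0}+\sum_{t\in K}\lambda_tE_t\Big),\qquad\tilde S=\tilde\omega\Big(N_{t_0}+\sum_{t\in\tilde K}\lambda_tN_t\Big),$$

with all $|\lambda_t|\le1/\nu$. They share only the time $t_0$. Hence $\mathbb Ee^{\mathrm i(S+\tilde S)}-\mathbb Ee^{\mathrm iS}\,\mathbb Ee^{\mathrm i\tilde S}$ equals

$$\big(\Psi(\omega,\tilde\omega)-\Psi(\omega,0)\Psi(0,\tilde\omega)\big)\prod_{t\in K}\Psi(\lambda_t\omega,0)\prod_{t\in\tilde K}\Psi(0,\lambda_t\tilde\omega)\ne0.$$

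The complex measure $\mathbb E[(e^{\mathrm iS}-\mathbb Ee^{\mathrm iS})\,\mathbb I(\tilde S\in\cdot)]$ is therefore nonzero, so it is nonzero on some half-line $(-\infty,c]$. Finally, $\kappa$ is continuous in the coefficients of $S$, so these can be made dyadic. ∎

**Theorem 5.** *Under the assumptions of Theorem 4, fix any parameters, any inputs and any law with $E$ and $N$ dependent. The type II error probability of Algorithm 1 is at most $\exp(-n^{1-o(1)})$. In particular, almost surely $H_0$ is rejected for all large $n$.*

*Proof.* Apply Lemma 7 with $C_1=C$ and $C_2=\tilde C\tilde F$. Translate the pair $(S,\tilde S)$ to the end of each cell. For large $n$, it involves only noises of that cell, and the coefficients of $S$, padded with zeros, form a vector $\xi\in\Xi$. By (9),

$$\xi\cdot W_{jk}=\sum_i\lambda_{ji}S_{jik},$$

where the $S_{jik}$ are the i.i.d. copies of $S$ belonging to the cells. By (1),

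$$\tilde C\tilde FN_t=\tilde A\tilde D\tilde FZ_t-\tilde B\tilde DV_t.$$

So, for large $n$, the copy of $\tilde S$ in cell $(i_j,k)$ is a linear function of $\zeta_{jk}$ that does not depend on $j,k$. Let $\mathcal H$ be the half-space on which this function is at most $c$.

For this pair $(\xi,\mathcal H)$, the variables $\Delta_j,\Delta_j'$, $j\in[J]$, depend on disjoint sets of noise pairs, and

$$\mathbb E\Delta_j=\mathbb E\Delta'_j=\kappa\prod_{i\ne i_j}\mathbb Ee^{\mathrm i\lambda_{ji}S}.$$

Since $|\lambda_{ji}|\le1/\ell\to0$, every factor of the product has modulus at least $1/2$ for large $n$. The summands $\operatorname{Re}(\Delta_j\overline{\Delta'_j})$ are thus independent, lie in $[-4,4]$, and have means

$$|\mathbb E\Delta_j|^2\ge\kappa_n:=|\kappa|^2\,4^{-L}.$$

Hoeffding's inequality gives

$$\mathbb P\big(T(s^{(0)})\le J\kappa_n/2\big)\le\exp(-J\kappa_n^2/128).$$

Now condition on the data. Half-spaces in $\mathbb R^{4\ell}$ have VC dimension $4\ell+1$. By Sauer's lemma they cut out at most $(2J+1)^{4\ell+1}$ subsets of the $2J$ points $\zeta_{j1},\zeta_{j3}$. Hoeffding's inequality for the random signs and a union bound give, for $i\ge1$,

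$$\mathbb P\big(T(s^{(i)})\ge J\kappa_n/2\big)\le|\Xi|\,(2J+1)^{4\ell+1}\exp(-J\kappa_n^2/128).$$

Outside these $m$ events we have $\mathcal R=1$, and the test rejects. Since $L=o(\log n)$, we have $J\kappa_n^2=n^{1-o(1)}$, while the logarithm of the prefactor is $O(\log^2n)$. This proves the bound, and the Borel–Cantelli lemma gives the last claim. ∎

Theorems 3–5 together answer the question posed in the introduction.

**Theorem 6.** *Assume A1–A4 and fix $\alpha\in(0,1)$. The following are equivalent.*

1. *At least one of the two systems has no unknown pole.*
2. *For some $n$ there is an exact test that is not a.e. constant.*
3. *There is a sequence of exact tests that is strongly consistent against every alternative.*

*Proof.* Theorems 4 and 5 give 1 ⇒ 3, after exchanging the systems if necessary. Consistency against an alternative with a density gives 3 ⇒ 2. Theorem 3 gives 2 ⇒ 1. ∎

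## VI. Illustrative Example: AR(1) Systems

For the MA(1) system $Y_t=E_t+aE_{t-1}$, the variables $Y_2,Y_4,\dots$ are i.i.d. for every $a$, so permuting them gives exact tests. For the AR(1) system $Y_t=aY_{t-1}+E_t$, Theorem 1 leaves no distribution-free statistic, even if it is known that $|a|<10^{-6}$.

The mechanism is visible for $n=2$. Swapping the two residuals gives

$$g_{a,\pi}(y)=\big(y_2-ay_1,\ y_1+ay_2-a^2y_1\big),\qquad v=\big(y_2-ay_1,\ -y_1+ay_2-a^2y_1\big).$$

For large $a$, a small change of $a$ has nearly the same effect as a translation of $y_2$ alone.

The same system shows why the qualifications in our theorems are needed.

- **Boundedness.** Each $\mathbb E[Y_sY_t]$ has the form $\operatorname{Var}(E)\,p_{st}(a)+(\mathbb EE)^2p'_{st}(a)$, with polynomials of degree at most $2n-2$. Requiring a quadratic form to have mean zero thus imposes at most $4n-2$ linear conditions on $n(n+1)/2$ coefficients. For $n\ge7$ a nonzero solution exists. The family is boundedly complete but not complete.
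- **Null sets.** The paths $(1,0,2,0)$ and $(2,0,1,0)$ have the same residuals up to order for every $a$. They are equally likely under every noise law, so "a.e." cannot be strengthened to "everywhere."
- **Initialization.** If the system has no input and starts in its stationary law, then $\mathbb I(Y_1\le0)-\mathbb I(Y_2\le0)$ has mean zero. So A2, which is also assumed in [1], matters. Any other deterministic initial value is covered by Lemma 4 through the vector $r$.
- **Symmetry.** With symmetric noise and no input, all bounded odd functions have mean zero. Theorem 2 therefore needs some condition on the input.

## VII. Conclusion

Exact, distribution-free and consistent independence testing of two synchronous linear systems is possible precisely when one of them has no unknown pole. Unknown numerators can be eliminated without losing exactness or consistency. A single unknown pole makes the trajectory boundedly complete, so when both systems have one, the conservatism of the test in [1] is shared by every valid test that uses the data.

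Our impossibility theorem is qualitative and gives no rate for how nearly exact a powerful test can be as $n$ grows. Algorithm 1 establishes existence and has not been tuned for small samples. We also leave open the case of symmetric noise without input.
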